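\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{counterexample}[theorem]{Counterexample}

\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\oW}{\overline{\mathbb{W}}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Mf}{\mathcal{M}^\infty_{\mathrm{f}}}
\newcommand{\OT}{\mathrm{OT}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\supp}{supp}

\title{A Short Proof of Template Approximation for Persistence Measures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Persistence diagrams and their expectations are Radon measures on the birth-death plane. Elchesen, Hartsock, Perea and Rask state that continuous functions of such measures can be approximated, uniformly on compact sets, by polynomials in the integrals of rescaled translates of one template $f$. We prove this by a single change of variables followed by the Stone-Weierstrass theorem. The proof assumes $\int f\neq 0$. This hypothesis is missing from the original statement, and we show that the statement is false for every template that violates it. The same change of variables also determines which templates work on the two standard subspaces. In particular, on the off-diagonally finite measures every nonzero template works.
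\end{abstract}

\maketitle

\section{Introduction}

Persistent homology summarizes a dataset by a \emph{persistence diagram}, a multiset in the half-plane $\W=\{(x_1,x_2)\in\R^2 \mid x_1<x_2\}$ that records when homology classes are born and when they die. Averaging random diagrams produces more general measures on $\W$, often with densities \cite{CD19}. Both kinds of object belong to the space $\M$ of Radon measures on $\W$, where they are compared by the partial optimal transport distance $\OT_\infty$.

In supervised learning one wants to approximate a continuous function $F:\M\to\R$ using features that are easy to compute. Elchesen, Hartsock, Perea and Rask \cite{EHPR22} fix a continuous, compactly supported function $f$ on $\W$, called a \emph{template}, and use the features
\[
\mu\longmapsto \int f(ax+b)\,d\mu(x).
\]
Their main result \cite[Theorem 3.9]{EHPR22} asserts that polynomials in these features approximate $F$ uniformly on any compact set. By the Stone-Weierstrass theorem, the real question is whether the features determine $\mu$.

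\subsection{Contributions}
We answer this question with the substitution $w=x-tz$. For a test function $\varphi$ and $t>0$, it gives
\[
\iint f(z)\,\varphi(x-tz)\,dz\,d\mu(x)
=\frac1{t^2}\int \varphi(w)\left[\int f\Big(\frac{x-w}{t}\Big)d\mu(x)\right]dw .
\]
The right side depends only on the features of $\mu$. As $t\to0$, the left side tends to $\int f\cdot\int\varphi\,d\mu$. So the features determine $\mu$ whenever $\int f\ne0$, and the approximation theorem follows (Lemma~\ref{lem:key} and Theorem~\ref{thm:main}). No assumption is made on the masses or supports of the measures, or on the compact set.

The theorem is printed in \cite{EHPR22} with no condition on $f$, and in that form it is false, even for nonzero $f$ (Counterexample~\ref{cex:line}). Theorem~\ref{thm:main} shows that $\int f\neq0$ is also necessary. Thus our proof covers exactly the templates for which the statement is true.

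One can still ask for the remaining templates on the two subspaces studied in \cite{EHPR22}. Section~\ref{sec:zero}, which the main proof does not need, settles both (Theorem~\ref{thm:sub}). On measures of bounded persistence, a template works if and only if it has nonzero integral along some line parallel to the diagonal. On off-diagonally finite measures, every nonzero template works.

\subsection{Related Work}
Templates were introduced by Perea, Munch and Khasawneh \cite{PMK23}, who proved the approximation theorem for diagrams. Their argument isolates one point of a diagram with a small template, which is not possible for a general measure.

The only earlier argument we know for measures and a general template is the one in \cite{EHPR22}. It equips $C_c(\W)$ with the strict inductive limit topology and uses Stone-Weierstrass to argue that the rescaled translates of $f$ generate a dense subalgebra. It then deduces that this subalgebra separates measures, and applies Stone-Weierstrass again. The last step has a gap: it needs the rescaled translates themselves to separate measures, and the integral of a product is not determined by the integrals of its factors. We keep the final use of Stone-Weierstrass, which goes back to \cite{PMK23}. The identity above replaces the inductive limit topology, the density theorem in $C_c(\W)$, and the passage from density to separation.

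That identity is the classical device of an approximate identity. Park and Sandberg \cite{PS91} used the device, under the same hypothesis $\int f\ne0$, for radial basis function networks. See also Kahane \cite{Kah76} on translates and dilates in $L^1$. In Section~\ref{sec:zero} we turn a mean value condition into a differential equation, an idea taken from Zalcman \cite{Zal73}. Recent work on particular features gives injectivity and quantitative estimates for persistence measures, using ReLU functions \cite{Peg26} or dyadic hat functions \cite{BMMSV26}. Those results concern fixed families of functions and measures of finite total persistence.

\section{Background}

\subsection{Function Spaces}
For a topological space $X$, we give the real continuous functions $C(X)$ the compact-open topology, that is, the topology of uniform convergence on compact sets. The \emph{subalgebra generated by} $S\subset C(X)$ consists of all polynomials in finitely many elements of $S$, constants included.

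We regard $C_c(\W)$ as the set of continuous functions $\R^2\to\R$ whose support is a compact subset of $\W$. We write $\int f$ for the Lebesgue integral of $f$. Note that
\begin{equation}\label{eq:cone}
w+tz\in\W\qquad\text{whenever } w,z\in\W \text{ and } t\geq0 .
\end{equation}

\subsection{Measure Theory}
Let $\M$ be the set of Radon measures on $\W$, that is, of positive Borel measures that are finite on compact sets. For $g\in C_c(\W)$ and $\mu\in\M$, put $\hat g(\mu):=\int g\,d\mu$. The uniqueness part of the Riesz representation theorem \cite[Chapter 7]{Fol99} says that
\begin{equation}\label{eq:riesz}
\hat\varphi(\mu)=\hat\varphi(\nu)\ \text{ for all }\varphi\in C_c(\W)\quad\Longrightarrow\quad\mu=\nu .
\end{equation}
By mollification, it is enough to test with smooth $\varphi$.

\subsection{Partial Optimal Transport}
The following distance comes from \cite{FG10,DL21}. Let $\Delta$ be the diagonal, let $\oW=\W\cup\Delta$, and let $\|\cdot\|$ be the $\ell^q$ norm for a fixed $1\le q\le\infty$. Write $\|x-S\|$ for the distance from $x$ to a set $S$, and put
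\[
d(x,y):=\min\big(\|x-y\|,\ \|x-\Delta\|+\|y-\Delta\|\big).
\]

\begin{definition}
A \emph{coupling} of $\mu,\nu\in\M$ is a Radon measure $\pi$ on $\oW\times\oW$ whose two marginals restrict to $\mu$ and $\nu$ on $\W$. The distance $\OT_\infty(\mu,\nu)\in[0,\infty]$ is the infimum, over all couplings $\pi$, of the $\pi$-essential supremum of $d$.
\end{definition}

We topologize $\M$ and its subsets by $\OT_\infty$. The next lemma is all we need to know about this topology. For measures of bounded persistence it is in \cite[Proposition 3.11]{DL21}.

\begin{lemma}\label{lem:cont}
For every $g\in C_c(\W)$, the function $\hat g$ is continuous on $\M$.
\end{lemma}

\begin{proof}
Choose $r>0$ smaller than the distance from $\supp g$ to $\Delta$. The closed $r$-neighborhood $S$ of $\supp g$ is a compact subset of $\W$. Suppose $\OT_\infty(\mu,\nu)<\delta\le r$, and take a coupling $\pi$ with $d<\delta$ almost everywhere. If $d(x,y)<\delta$ and one of $x,y$ lies in $\supp g$, then $\|x-y\|<\delta$ and so $x\in S$. Hence, with $\omega$ the modulus of continuity of $g$,
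\[
|\hat g(\mu)-\hat g(\nu)|\le\int|g(x)-g(y)|\,d\pi(x,y)\le\omega(\delta)\,\mu(S).
\]
The right side tends to $0$ with $\delta$.
\end{proof}

\section{Approximating Continuous Functions on Measure Spaces}\label{sec:main}

We first reduce approximation to separation of measures, and then prove separation.

\begin{definition}\label{def:T}
For $f\in C_c(\W)$, let $T(f)$ be the set of those functions $x\mapsto f(ax+b)$, with $a\in\R$ and $b\in\R^2$, that belong to $C_c(\W)$. Let $\hat T(f):=\{\hat g\mid g\in T(f)\}$. Two measures $\mu,\nu$ \emph{have the same features} if $\hat g(\mu)=\hat g(\nu)$ for all $g\in T(f)$.
\end{definition}

\subsection{The Stone-Weierstrass Theorem}

\begin{theorem}[Stone-Weierstrass, {\cite[Chapter 4]{Fol99}}]\label{thm:SW}
If $K$ is compact and $S\subset C(K)$ separates the points of $K$, then every element of $C(K)$ is a uniform limit of polynomials in elements of $S$.
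\end{theorem}

\begin{corollary}\label{cor:sep}
Let $X\subset\M$. Then $\hat T(f)$ generates a dense subalgebra of $C(X)$ if and only if no two distinct measures in $X$ have the same features.
\end{corollary}

\begin{proof}
The features are continuous by Lemma~\ref{lem:cont}. If they separate the points of $X$, apply Theorem~\ref{thm:SW} to each compact $K\subset X$. If $\mu\neq\nu$ have the same features, then every polynomial in the features is constant on the compact set $\{\mu,\nu\}$. By \eqref{eq:riesz}, some $\hat\varphi$ is not constant there, so it cannot be approximated.
\end{proof}

\subsection{Dense Subalgebras from a Single Template}

\begin{lemma}\label{lem:key}
Let $f,\varphi\in C_c(\W)$. For $\mu\in\M$ and $t\geq 0$, set
\[
I_\mu(t):=\iint f(z)\,\varphi(x-tz)\,dz\,d\mu(x).
\]
If $\mu$ and $\nu$ have the same features, then $I_\mu(t)=I_\nu(t)$ for all $t\ge0$.
\end{lemma}

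\begin{proof}
The integrand is bounded and continuous. For $t\le t_0$ it vanishes unless $z\in\supp f$ and $x\in\supp\varphi+[0,t_0]\cdot\supp f$, and the latter set is a compact subset of $\W$ by \eqref{eq:cone}. So $I_\mu$ and $I_\nu$ are continuous on $[0,\infty)$, by dominated convergence, and it suffices to treat $t>0$. Substituting $w=x-tz$ and applying Fubini's theorem gives
\[
I_\mu(t)=\frac1{t^2}\int_{\W}\varphi(w)\left[\int f\Big(\frac{x-w}{t}\Big)d\mu(x)\right]dw .
\]
The function $x\mapsto f((x-w)/t)$ has support $w+t\supp f\subset\W$, so it lies in $T(f)$. The bracket is therefore unchanged when $\mu$ is replaced by $\nu$.
\end{proof}

\begin{theorem}\label{thm:main}
Let $f\in C_c(\W)$. Then $\hat T(f)$ generates a compact-open dense subalgebra of $C(\M)$ if and only if $\int f\ne0$.

Explicitly, suppose $\int f\neq0$. For every continuous $F:\M\to\R$, compact $K\subset\M$ and $\eps>0$, there are functions $f(a_ix+b_i)$ in $T(f)$, $1\le i\le N$, and a real polynomial $p$ in $N$ variables with
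\[
\sup_{\mu\in K}\left|F(\mu)-p\left(\int f(a_1x+b_1)\,d\mu(x),\dots,\int f(a_Nx+b_N)\,d\mu(x)\right)\right|<\eps .
\]
\end{theorem}

\begin{proof}
We apply Corollary~\ref{cor:sep}. Suppose $\int f\ne0$, and let $\mu,\nu$ have the same features. At $t=0$, Lemma~\ref{lem:key} reads
\[
\Big(\int f\Big)\hat\varphi(\mu)=\Big(\int f\Big)\hat\varphi(\nu)\qquad\text{for all }\varphi\in C_c(\W),
\]
so $\mu=\nu$ by \eqref{eq:riesz}. If instead $\int f=0$, then every $g\in T(f)$ has integral $0$, so Lebesgue measure on $\W$ has the same features as the zero measure.
\end{proof}

In particular, the functions $\hat g$ with $g\in C_c(\W)$ generate a dense subalgebra, which is \cite[Theorem 3.5]{EHPR22}. Also, any nonzero template can be used on all of $\M$ once it is squared.

The failure of the unrestricted statement does not depend on allowing unbounded persistence, or on keeping the supports of the rescaled translates inside $\W$.

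\begin{counterexample}\label{cex:line}
Take a nonzero $g\in C_c(\W)$ and let $f(x):=g(x)-g(x+(1,1))$. Then $f\neq0$, since $g$ is not periodic, and $f$ has integral $0$ along every line parallel to $\Delta$. Let $\ell$ be length measure on the line $x_2-x_1=1$. For $a\ne0$, the map $x\mapsto ax+b$ sends this line to a parallel one, so $\int f(ax+b)\,d\ell(x)=0$ for every $b\in\R^2$. For $a=0$ the integral is $0$ whenever it is finite. Thus every polynomial in these integrals is constant on $K=\{0,\ell\}$. If $\hat\varphi(\ell)=1$, no such polynomial approximates $F=\hat\varphi$ on $K$ with error less than $1/2$.
\end{counterexample}

\section{Templates with Zero Integral}\label{sec:zero}

When $\int f=0$, Lemma~\ref{lem:key} gives no information at $t=0$, but its derivatives in $t$ do. In this section we use the birth-persistence coordinates $(u,v)=(x_1,x_2-x_1)$, so that $\W=\{v>0\}$. This linear change of coordinates preserves Lebesgue measure and the family of maps $x\mapsto ax+b$.

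\begin{definition}
Let $\M^\infty$ be the set of measures in $\M$ of \emph{bounded persistence}, meaning that they are supported in $\{v\le R\}$ for some $R$. Let $\Mf$ be the set of measures in $\M^\infty$ that are \emph{off-diagonally finite}, meaning that they are finite on $\{v>r\}$ for every $r>0$.
\end{definition}

\begin{lemma}\label{lem:pde}
Let $h$ be a smooth function on $\W$ that vanishes for $v>R$. Suppose that $P(\partial_u,\partial_v)h=0$ for a nonzero homogeneous polynomial $P$. Then $h=0$ under either of the following conditions:
\begin{enumerate}
\item $P(0,1)\neq0$;
\item $h(u,v)\to0$ as $u\to\infty$, for each $v>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $V$ be the space of smooth complex functions on $\W$ that vanish for $v>R$. It is closed under differentiation. We claim that $\partial_v-\lambda\partial_u$ is injective on $V$ for every $\lambda\in\mathbb C$. If $\lambda$ is real, a function in the kernel is constant on each ray $s\mapsto(u-\lambda s,v+s)$, $s\ge0$, and this ray enters $\{v>R\}$. If $\lambda$ is not real, then $\zeta=u+\lambda v$ is a complex coordinate on the plane and $\partial_v-\lambda\partial_u=(\bar\lambda-\lambda)\partial_{\bar\zeta}$. A function in the kernel is then holomorphic on a half-plane and zero on a nonempty open set. In both cases the function is zero, which proves the claim.

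Now factor $P(\xi,\eta)=c\,\xi^m\prod_j(\eta-\lambda_j\xi)$ over $\mathbb C$, with $c\ne0$. By the claim, $\partial_u^mh=0$. Under (1) we have $m=0$. Under (2), each $h(\cdot,v)$ is a polynomial that tends to $0$ at infinity. Either way, $h=0$.
\end{proof}

\begin{theorem}\label{thm:sub}
Let $f\in C_c(\W)$. The subalgebra generated by $\hat T(f)$ is compact-open dense
\begin{enumerate}
\item in $C(\M^\infty)$ if and only if $\int f(u,v)\,du\neq0$ for some $v$;
\item in $C(\Mf)$ if and only if $f\neq0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Necessity is clear in (2), and in (1) it is the argument of Counterexample~\ref{cex:line}. For sufficiency, consider the homogeneous polynomials
\[
P_k(\xi,\eta):=\iint(u\xi+v\eta)^k f(u,v)\,du\,dv,\qquad k\ge0 .
\]
By the Weierstrass approximation theorem, a nonzero continuous function of compact support has a nonzero moment. In case (1), apply this to $v\mapsto\int f(u,v)\,du$ to find $k$ with $P_k(0,1)\ne0$. In case (2), apply it to $f$ to find $k$ with $P_k\ne0$.

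Let $\mu,\nu$ lie in the space in question and have the same features. Fix a smooth $\varphi\in C_c(\W)$, choose $r>0$ with $\supp\varphi\subset\{v>r\}$, and put
\[
h(y):=\int\varphi(x-y)\,d\mu(x)-\int\varphi(x-y)\,d\nu(x).
\]
Differentiation under the integral shows that $h$ is smooth on $\{v>-r\}$. It vanishes for large $v$, because $\mu$ and $\nu$ have bounded persistence. In case (2) both measures are finite on $\{v>r\}$, so dominated convergence gives $h(u,v)\to0$ as $u\to\infty$, for each $v>0$.

For $y\in\W$, Lemma~\ref{lem:key} applied to the test function $\varphi(\cdot-y)$ gives
\[
\int f(z)\,h(y+tz)\,dz=0\qquad\text{for all } t\geq0 .
\]
Differentiating $k$ times in $t$ and letting $t\to0$, we get $P_k(\partial_u,\partial_v)h(y)=0$. By Lemma~\ref{lem:pde}, $h=0$ on $\W$. By continuity $h(0)=0$, that is, $\hat\varphi(\mu)=\hat\varphi(\nu)$. Hence $\mu=\nu$ by \eqref{eq:riesz}, and Corollary~\ref{cor:sep} finishes the proof.
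\end{proof}

\section{Discussion}

Template approximation on $\M$ rests on one fact: averaging the features of $\mu$ against a test function $\varphi$ recovers $\int f\cdot\int\varphi\,d\mu$ at small scales. The distance $\OT_\infty$ enters only through Lemma~\ref{lem:cont}. Theorems~\ref{thm:main} and~\ref{thm:sub} therefore hold for any topology in which all the functions $\hat g$, $g\in C_c(\W)$, are continuous, including the vague topology. The added hypothesis holds for every nonzero nonnegative template, such as a tent function. Our argument gives no bound on the number of features or on the degree of $p$, and it would be useful to have such bounds in terms of $f$, $K$ and the modulus of continuity of $F$.

\end{document}
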